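# THE OVERLAP NEEDED BY NONSTATIONARY MULTISPLITTINGS OF SEMIDEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric positive definite (s.p.d.) matrix, a multisplitting made of $P$-regular splittings converges with any weighting matrices once enough local iterations are performed. We show that this fails for consistent singular semidefinite systems, and that a bounded amount of well-chosen overlap repairs it. Given $p$ processors, a list of $q$ $P$-regular splittings, and nullity $r$, there are load balanced weighting matrices with overlap at most $(p-1)(q-1)r(r+1)/2$ for which enough local iterations give any prescribed convergence factor, under every assignment of splittings to processors. For load balanced weights that must serve every assignment, this number is best possible. For symmetric $P$-regular splittings of s.p.d. matrices, a similar construction trades overlap for local iterations. For prescribed weights, we find the critical relaxation parameter of SOR multisplittings of a connected graph Laplacian, with arbitrary orderings and many local iterations. It is determined by a maximum cut.

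**Key words.** iterative methods, singular linear systems, positive semidefinite matrices, parallel algorithms, multisplitting, nonstationary, overlap

**AMS subject classifications.** 65F10, 65Y05

**1. Introduction.** Let $Ax=b$ be a consistent real system of order $n$, with $A$ symmetric positive semidefinite. In the multisplitting method of O'Leary and White [12], $p\ge2$ processors iterate independently. Their results are combined by nonnegative weighting matrices $E_\ell=\operatorname{diag}(w_{\ell1},\dots,w_{\ell n})$ whose sum is $I$. We let the processors draw on a list of splittings $A=M_\alpha-N_\alpha$, $\alpha=1,\dots,q$. These are *$P$-regular*: $M_\alpha$ is nonsingular and $M_\alpha^T+N_\alpha$ is positive definite.

ALGORITHM 1.1. *Let $x_0$, assignments $\alpha(\ell,k)$, and numbers of local iterations $s(\ell,k)$ be given. For $k=1,2,\dots$, processor $\ell$ sets $y_{\ell,0}=x_{k-1}$ and solves*
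$$M_{\alpha(\ell,k)}\,y_{\ell,j}=N_{\alpha(\ell,k)}\,y_{\ell,j-1}+b,\qquad j=1,\dots,s(\ell,k).$$
*The new iterate is $x_k=\sum_\ell E_\ell\,y_{\ell,s(\ell,k)}$.*

The usual nonstationary method [3] has $q=p$ and $\alpha(\ell,k)=\ell$. With $H_\alpha=M_\alpha^{-1}N_\alpha$, the error with respect to a fixed solution satisfies
$$e_k=T_ke_{k-1},\qquad T_k=\sum_{\ell=1}^pE_\ell H_{\alpha(\ell,k)}^{s(\ell,k)}.$$

For s.p.d. matrices, the early theory assumed scalar weights [5], [12] or specially structured splittings [13]. Migallón, Penadés, and Szyld [11] removed both assumptions: any weights will do if all $s(\ell,k)$ exceed some threshold. They treat singular matrices only through a two-stage method, in which the multisplitting is applied to an auxiliary s.p.d. matrix. Later work on semidefinite systems includes multisplittings built from diagonally compensated reduction [4] and convergence in the energy seminorm [7].

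To our knowledge, the following question has not been considered. *When $A$ is singular, which weights make Algorithm 1.1 itself converge after enough local iterations, and how much must they overlap?*

Local iterations alone can be harmful. Let $\mathbf1$ be the vector of ones, let $n=p=q=3$, and let $A=\mathbf1\mathbf1^T$. Let $M_\ell$ be diagonal, with $2$ in position $\ell$ and $16$ elsewhere. If processor $\ell$ uses $M_\ell$ and supplies the $\ell$th unknown, then
$$\mathbf1^TT_k=\Big(1-\tfrac45\sum_{\ell=1}^3\big(1-(3/8)^{s(\ell,k)}\big)\Big)\mathbf1^T .$$
With one local iteration, the residual is multiplied by $-1/2$. Whenever all $s(\ell,k)\ge2$, the multiplier is at most $-17/16$.

Let $S_\ell=\{i:w_{\ell i}>0\}$. The *overlap* is $\sum_\ell|S_\ell|-n$, the number of redundant components supplied in one step. Positive scalar weights have overlap $(p-1)n$. We call the weights *$\nu$-balanced* if

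- the overlap is at most $\nu$;
- $|S_\ell|<n/p+\nu+p$ for every $\ell$;
- the sets $S_\ell$ consist, in total, of at most $\nu+p$ runs of consecutive indices.

After some preliminaries in section 2, we show in section 3 that $\nu$-balanced weights with
$$\nu=(p-1)(q-1)\,\frac{r(r+1)}2,\qquad r=\dim\ker A,\tag{1.1}$$
can always be chosen to restore the conclusion of [11]. We also show that no smaller $\nu$ suffices in general for weights that serve every assignment. Section 4 treats prescribed weights for SOR and Jacobi-type splittings.

Two tools come from fair division: Alon's splitting theorem [1], and the vertex and genericity arguments by which Goldberg et al. [8] count the items that a consensus division must cut. What is new is their connection with convergence. The problem reduces to making certain $r\times r$ matrices triangular, and there are splittings for which that many linear conditions are unavoidable.

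**2. Convergence with many local iterations.** Let $\mathcal N=\ker A$ have dimension $r\ge1$, and let the columns of $Z$ be a basis of $\mathcal N$. For a $P$-regular splitting of $A$, the powers of $M^{-1}N$ converge to a projection onto $\mathcal N$; see [2], [9].

LEMMA 2.1. *This projection is*
$$\Pi=Z(Z^TMZ)^{-1}Z^TM.\tag{2.1}$$
*Conversely, every projection $\Pi$ onto $\mathcal N$ equals $M^{-1}N$ for some $P$-regular splitting of $A$ with $M$ s.p.d.*

*Proof.* Since $Z^TM(M^{-1}N)=Z^TM$, we have $Z^TM\Pi=Z^TM$. The symmetric part of $Z^TMZ$ is $\frac12Z^T(M^T+N)Z$, so $Z^TMZ$ is nonsingular, and (2.1) follows. For the converse take $N=\Pi^T\Pi$ and $M=A+N$. Then $M$ and $M+N$ are s.p.d., and $M\Pi=N$. □

Write $\Pi_\alpha=\lim_sH_\alpha^s$. The finitely many matrices $T=\sum_\ell E_\ell\Pi_{\alpha(\ell)}$ are called the *limit matrices*.

A list with given weights is *eventually convergent* if there is an $\tilde s$ such that Algorithm 1.1 converges to a solution for every $x_0$, all assignments, and all $s(\ell,k)\ge\tilde s$. It is so *with factor $\theta$* if the distance to the limit is $O(\theta^k)$. It is *eventually divergent* if there are an $\tilde s$, an $x_0$, and an assignment independent of $k$ such that $\|x_k\|\to\infty$ whenever all $s(\ell,k)\ge\tilde s$.

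THEOREM 2.2. (a) *Let $|\cdot|$ be a seminorm vanishing exactly on $\mathcal N$, and let $\eta<1$. If $|Tx|\le\eta|x|$ for all $x$ and all limit matrices $T$, then the method is eventually convergent with any factor $\theta\in(\eta,1)$.*

(b) *If some limit matrix has spectral radius greater than one, then the method is eventually divergent.*

*Proof.* Let $T$ be the limit matrix of the assignment used at step $k$. Then $T_k-T$ vanishes on $\mathcal N$, and it tends to zero uniformly as $\min_\ell s(\ell,k)\to\infty$.

(a) The seminorm is a norm on $\mathbb R^n/\mathcal N$, so $|e_k|\le\theta|e_{k-1}|$ if $\tilde s$ is large. The matrices $T_k-I$ are uniformly bounded and vanish on $\mathcal N$. Hence $\|x_k-x_{k-1}\|\le C|e_{k-1}|=O(\theta^k)$. The iterates therefore converge at this rate, and their limit is a solution because $|e_k|\to0$.

(b) Write $\mathbb R^n=U\oplus V$, where $U$ and $V$ are the invariant subspaces of $T$ for the eigenvalues of modulus $>1$ and $\le1$, respectively. For some $\delta>0$ there are norms with $\|Tu\|\ge(1+4\delta)\|u\|$ on $U$ and $\|Tv\|\le(1+\delta)\|v\|$ on $V$. Put $\|u+v\|=\max(\|u\|,\|v\|)$, and take $\tilde s$ so that $\|T_k-T\|\le\delta$. If $\|v\|\le\|u\|$, then $T_k(u+v)=u'+v'$ satisfies
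$$\|u'\|\ge(1+3\delta)\|u\|,\qquad\|v'\|\le(1+2\delta)\|u\|\le\|u'\|.$$
Thus any nonzero $e_0\in U$ grows geometrically. □

COROLLARY 2.3. *Given $A$ and the weights, every list of $P$-regular splittings is eventually convergent if and only if $E_\ell\mathcal N\subseteq\mathcal N$ for all $\ell$.*

*Proof.* If the inclusions hold, then $AT=0$ for every limit matrix, and Theorem 2.2(a) applies with $|x|=\|Ax\|$. Otherwise there are $\ell$, $z\in\mathcal N$, and $y\perp\mathcal N$ with $y^TE_\ell z=2$. By Lemma 2.1 we may take $\Pi_1$ orthogonal and $\Pi_2=\Pi_1+zy^T$. Assign the second splitting to processor $\ell$ and the first to all others. Then $y^TT=2y^T$. □

If $\mathcal N$ is spanned by a vector without zero entries, the condition of Corollary 2.3 forces scalar weights. Weights with little overlap must therefore be adapted to the splittings.

**3. Weighting matrices with minimal overlap.** Alon's theorem [1] states the following. Given $t$ nonatomic probability measures on an interval, one can make at most $(p-1)t$ cuts and sort the pieces into $p$ families, so that every family has mass $1/p$ in every measure.

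LEMMA 3.1. *Let $v_1,\dots,v_n\in\mathbb R^m$ and $\nu=(p-1)m$. There are $\nu$-balanced weights such that*
$$\sum_iw_{\ell i}v_i=\frac1p\sum_iv_i,\qquad\ell=1,\dots,p.\tag{3.1}$$

*Proof.* Identify the index $i$ with the cell $(i-1,i)$. Apply Alon's theorem, after normalization, to length and to the $m$ step densities with values $c+(v_i)_j$, where $c$ is large enough to make them positive. Let $w_{\ell i}$ be the length that family $\ell$ receives from cell $i$. Then (3.1) holds and $\sum_iw_{\ell i}=n/p$. There are at most $\nu+p-1$ cuts, and hence at most that many shared indices. This gives the required bounds on $|S_\ell|$ and on the number of runs.

The conditions $\sum_\ell w_{\ell i}=1$, together with (3.1) for $\ell<p$, form $n+\nu$ linear equations, and they imply (3.1) for $\ell=p$. Among their nonnegative solutions supported within the one just found, take one of minimal support. The corresponding columns of the system are linearly independent, since otherwise we could move along a null vector until another entry vanished. Thus at most $n+\nu$ entries are nonzero.

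In this reduction only shared indices can leave a set $S_\ell$. They lie at the ends of the runs determined by the pieces, so the other two bounds persist. □

THEOREM 3.2. *Let $A$ be symmetric positive semidefinite with nullity $r\ge1$, let $q$ $P$-regular splittings of $A$ be given, and let $\nu$ be as in* (1.1). *There are $\nu$-balanced weights for which the method is eventually convergent with every factor $\theta\in(0,1)$.*

*Proof.* Write $\Pi_\alpha=ZY_\alpha$, where $Y_\alpha Z=I_r$, and put
$$X_{\alpha\ell}=(Y_\alpha-Y_1)E_\ell Z,\qquad\alpha=2,\dots,q.$$
For fixed $\ell$, the entries of these matrices on and below the diagonal are $m=(q-1)r(r+1)/2$ linear functions of $E_\ell$. The functions are the same for each $\ell$, and they vanish at the identity. By Lemma 3.1 there are $\nu$-balanced weights making every $X_{\alpha\ell}$ strictly upper triangular.

Let $\mathcal N_j$ be the span of the first $j$ columns of $Z$, with $\mathcal N_0=\{0\}$, and put
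$$\mathcal V_j=\mathcal N+\sum_\ell E_\ell\mathcal N_j,\qquad j=0,\dots,r.$$
Triangularity gives $(\Pi_\alpha-\Pi_1)E_\ell\mathcal N_j\subseteq\mathcal N_{j-1}$. Since $\Pi_\alpha-\Pi_1$ vanishes on $\mathcal N$, it maps $\mathcal V_j$ into $\mathcal N_{j-1}$. Every limit matrix has the form
$$T=\Pi_1+\sum_\ell E_\ell(\Pi_{\alpha(\ell)}-\Pi_1).$$
It therefore maps $\mathbb R^n$ into $\mathcal V_r$, and $\mathcal V_j$ into $\mathcal V_{j-1}$ for $j\ge1$. Hence any product of $r+1$ limit matrices maps $\mathbb R^n$ into $\mathcal V_0=\mathcal N$.

Let $f_j(x)$ be the maximum of $\|AQx\|$ over all products $Q$ of $j$ limit matrices, with $f_0(x)=\|Ax\|$. Then $f_j(Tx)\le f_{j+1}(x)$ and $f_{r+1}=0$. For $\eta=\theta/2$, the seminorm $|x|=\sum_{j=0}^r\eta^{-j}f_j(x)$ vanishes exactly on $\mathcal N$ and satisfies $|Tx|\le\eta|x|$. Theorem 2.2(a) completes the proof. □

By (2.1), the weights depend only on $Z$ and on the products $Z^TM_\alpha$. If the bound on runs is not wanted, Alon's theorem can be replaced by linear programming: start from a vertex of the polytope of weights satisfying (3.1) and $\operatorname{tr}E_\ell=n/p$.

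Triangularity looks wasteful. A matrix of order $r$ is nilpotent as soon as $r$ polynomial equations hold, and convergence requires only inequalities. Nevertheless, (1.1) is exact. Say that processor $\ell$ *owns* the unknown $i$ if $w_{\ell i}=1$.

THEOREM 3.3. *Let $p,q\ge2$, $r\ge1$, $h=r(r+1)/2$, and $n\ge ph$. There exist a symmetric positive semidefinite $A$ of order $n$ and nullity $r$, and $q$ $P$-regular splittings with s.p.d. $M_\alpha$, having the following property. Whenever each processor owns at least $h$ unknowns and the overlap is less than* (1.1), *some assignment independent of $k$ makes Algorithm 1.1 diverge, for some $x_0$, whatever the numbers $s(\ell,k)\ge1$. If $p=q=2$, this holds for the usual assignment $\alpha(\ell,k)=\ell$.*

*Proof.* The matrices $zz^T$, $z\in\mathbb R^r$, span the $h$-dimensional space of symmetric matrices. Thus, for generic $z_1,\dots,z_n$, any $h$ of the matrices $z_iz_i^T$ form a basis of that space. Let $Z$ have rows $z_i^T$, let $\Pi_1$ be the orthogonal projection onto its range, and let $A=I-\Pi_1$.

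For an array $t=(t_{\alpha i})$, with $2\le\alpha\le q$ and $1\le i\le n$, define the symmetric matrices
$$X_{\alpha\ell}(w,t)=\sum_iw_{\ell i}t_{\alpha i}\,z_iz_i^T.$$
Let $\mathcal T$ be the space of arrays with $\sum_it_{\alpha i}z_iz_i^T=0$ for all $\alpha$. With $m=(q-1)h$ we have $\dim\mathcal T=(q-1)n-m$ and $\nu=(p-1)m$. We first find $t\in\mathcal T$ for which no weights covered by the theorem annihilate all the $X_{\alpha\ell}$.

Fix sets $S_1,\dots,S_p$ covering $\{1,\dots,n\}$, with $o=\sum_\ell|S_\ell|-n<\nu$. Suppose that each $S_\ell$ contains a set $B_\ell$ of $h$ indices belonging to no other $S_j$. The real arrays $w$ supported on these sets and satisfying $\sum_\ell w_{\ell i}=1$ form an affine space of dimension $o$.

By the choice of the $z_i$, the equation $X_{\alpha\ell}(w,t)=0$ determines the entries $t_{\alpha i}$, $i\in B_\ell$. They are polynomials in $w$ and in the entries of $t$ with $i\notin\bigcup_jB_j$. Hence the arrays $t$ for which some such $w$ annihilates all the $X_{\alpha\ell}$ form a polynomial image of a space of dimension
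$$o+(q-1)(n-ph)=o+(q-1)n-pm<\dim\mathcal T.$$
Summing over $\ell$ shows that this image lies in $\mathcal T$, where it has measure zero.

There are finitely many choices of $S_1,\dots,S_p$, so some $t\in\mathcal T$ avoids all these images. Fix such a $t$. The nonnegative weights supported on these choices form a compact set. Thus there is $c>0$ such that all of them satisfy
$$\max_{\alpha,\ell}\|X_{\alpha\ell}(w,t)\|_2\ge c.\tag{3.2}$$

Now put $G_\alpha=Z^T\operatorname{diag}(t_{\alpha1},\dots,t_{\alpha n})$ and
$$\Pi_\alpha=\Pi_1+(2/c)\,ZG_\alpha,\qquad\alpha=2,\dots,q.$$
Since $t\in\mathcal T$, we have $G_\alpha Z=0$, so $\Pi_\alpha$ is a projection onto $\mathcal N$. Lemma 2.1 supplies splittings with $H_\alpha=\Pi_\alpha$ for all $\alpha$. In particular, $T_k$ does not depend on the numbers of local iterations.

Given the weights, choose $\alpha$ and $\ell$ attaining the maximum in (3.2). Assign splitting $\alpha$ to processor $\ell$ and splitting $1$ to all others. Then
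$$T_k=T=\Pi_1+(2/c)E_\ell ZG_\alpha,\qquad G_\alpha T=(2/c)X_{\alpha\ell}G_\alpha .$$
Being symmetric, $X_{\alpha\ell}$ has a real eigenpair $(\lambda,u)$ with $|\lambda|\ge c$. The row $u^TG_\alpha$ is nonzero, because $u^TG_\alpha E_\ell Z=\lambda u^T$. It is a left eigenvector of $T$ with eigenvalue $2\lambda/c$. Hence $\rho(T)\ge2$.

If $p=q=2$, then $X_{21}=-X_{22}$, so we may take $\ell=2$. □

With $\nu$-balanced weights, each processor owns more than $n/p-(p-1)(\nu+p)$ unknowns. For large $n$, Theorem 3.3 therefore shows that the overlap in Theorem 3.2 cannot be lowered even by one. For the usual method on two processors, the exact worst-case overlap is $r(r+1)/2$. For $p>2$, we do not know the optimal value when the weights need serve only one fixed assignment.

Overlap can also replace local iterations in the nonsingular case, where the slowest eigenvectors take the place of $\mathcal N$.

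THEOREM 3.4. *Let $A$ be s.p.d. with spectral condition number $\kappa$, and let the $q$ splittings be $P$-regular with symmetric $M_\alpha$. Fix $1\le r<n$. Let $\rho=\max_\alpha\rho(H_\alpha)$, and suppose that each $H_\alpha$ has at most $r$ eigenvalues of modulus greater than $\gamma\in[0,1)$. There are $(p-1)q^2r^2$-balanced weights for which Algorithm 1.1 converges, under all assignments, whenever all $s(\ell,k)\ge2t$, where $t\ge1$ is an integer with*
$$2p\sqrt\kappa\,\gamma^t<1-\rho^{2t}.\tag{3.3}$$

*Proof.* Each $H_\alpha$ is self-adjoint in the $A$-inner product, and $\rho<1$. Let $P_\alpha$ be the $A$-orthogonal projection onto the span of $r$ eigenvectors with eigenvalues of largest modulus. Put $F_\ell=E_\ell-I/p$. By Lemma 3.1 with $m=q^2r^2$, we can arrange that $P_\alpha F_\ell P_\beta=0$ for all $\alpha,\beta,\ell$. Then
$$H_\alpha^tF_\ell H_\beta^t=H_\alpha^t(I-P_\alpha)F_\ell H_\beta^t+H_\alpha^tP_\alpha F_\ell(I-P_\beta)H_\beta^t .$$
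Since $\|F_\ell\|_A\le\sqrt\kappa$, it follows that $\|H_\alpha^tE_\ell H_\beta^t\|_A\le\rho^{2t}/p+2\sqrt\kappa\gamma^t$.

Let $|x|=\max_\alpha\|H_\alpha^tx\|_A$. Writing each power in $T_k$ as $H_\beta^tH_\beta^{s-2t}H_\beta^t$, we obtain
$$|T_kx|\le(\rho^{2t}+2p\sqrt\kappa\gamma^t)|x|.$$
Thus $|e_k|\to0$, and $\|e_k\|_A\le|e_{k-1}|\sum_\ell\|E_\ell\|_A\to0$. □

If every processor owns an unknown, the criterion of [11, Theorem 2.1] requires $\rho^s<1/p$, whatever the norm. That means at least order $1/(1-\rho)$ local iterations. For fixed $\gamma$, condition (3.3) requires only order $\log\big(p\kappa/(1-\rho)\big)$.

**4. Prescribed weighting matrices.** Let $A$ be the Laplacian of a connected graph with $n\ge2$ vertices and edge weights $c_{ij}\ge0$. Let $D=\operatorname{diag}(d_i)$ be its diagonal, and let $W=\sum_{i<j}c_{ij}$. For an ordering $\sigma$ of the vertices, let $L_\sigma$ have $(i,j)$ entry $c_{ij}$ if $j$ precedes $i$, and zero otherwise. The SOR splitting with $M_\sigma=D/\omega-L_\sigma$ is $P$-regular for $0<\omega<2$.

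For $J\subseteq\{1,\dots,p\}$ put $w_J=\sum_{\ell\in J}E_\ell\mathbf1$, and define
$$V(w)=\frac1W\sum_{i<j}c_{ij}|w_i-w_j|,\qquad\mu=\max_JV(w_J).$$
Without overlap, $\mu$ is the largest fraction of the edge weight that can be cut by dividing the processors into two groups.

THEOREM 4.1. *Let the list consist of the SOR splittings of this Laplacian for all orderings, with a common $\omega\in(0,2)$. The method is eventually convergent if $\omega<2/(1+\mu)$, and eventually divergent if $\omega>2/(1+\mu)$.*

*Proof.* By (2.1), $\Pi_\sigma=\mathbf1\pi_\sigma^T$, where $\pi_\sigma^T=\mathbf1^TM_\sigma/(\mathbf1^TM_\sigma\mathbf1)$. An edge in which $j$ precedes $i$ contributes $c_{ij}\big((w_i+w_j)/\omega-w_j\big)$ to $\mathbf1^TM_\sigma w$. With $\tau=\omega/(2-\omega)$, this gives
$$\pi_\sigma^Tw=\frac1{2W}\Big(\sum_id_iw_i+\tau\sum_{j\text{ precedes }i}c_{ij}(w_i-w_j)\Big).$$
Consequently
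$$(\pi_\sigma-\pi_{\sigma'})^Tw\le\tau V(w),\tag{4.1}$$
with equality when $\sigma$ sorts $w$ increasingly and $\sigma'$ is its reverse. The two hypotheses are equivalent to $\tau\mu<1$ and $\tau\mu>1$, respectively.

Put $|x|_0=\max_{\sigma,\sigma'}(\pi_\sigma-\pi_{\sigma'})^Tx$ and $\operatorname{osc}x=\max_ix_i-\min_ix_i$. For a limit matrix $T$ we have $Tx=\sum_\ell g_\ell E_\ell\mathbf1$, where $g_\ell=\pi_{\sigma(\ell)}^Tx$. The extreme values $g_-$ and $g_+$ of the $g_\ell$ differ by at most $|x|_0$, and
$$Tx=g_-\mathbf1+\int_{g_-}^{g_+}w_{\{\ell:\,g_\ell>u\}}\,du .$$
Hence $\operatorname{osc}Tx\le|x|_0$ and, by (4.1), $|Tx|_0\le\tau\mu|x|_0$. For $\delta>0$, the seminorm $|x|=|x|_0+\delta\operatorname{osc}x$ vanishes exactly on $\mathcal N$ and satisfies $|Tx|\le(\tau\mu+\delta)|x|$. If $\tau\mu<1$, Theorem 2.2(a) applies for small $\delta$.

Conversely, take $J$ attaining $\mu$, and $\sigma,\sigma'$ giving equality in (4.1) for $w_J$. Assign $\sigma$ to the processors in $J$ and $\sigma'$ to the rest. With $y=\pi_\sigma-\pi_{\sigma'}$ we get $T=\mathbf1\pi_{\sigma'}^T+w_Jy^T$, and so $y^TT=\tau\mu\,y^T$. If $\tau\mu>1$, then $y\ne0$ and Theorem 2.2(b) applies. □

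We make no claim at $\omega=2/(1+\mu)$. The threshold resembles the bound $2/(1+\rho(|I-D^{-1}A|))$ of Frommer and Mayer [6] for nonsingular $H$-matrices; see also [10]. For a Laplacian, however, their expression equals one. For example, on a $64\times64$ grid with unit edge weights divided into $64$ equal squares, $\mu=1/9$ and the critical value is exactly $1.8$.

Since $V$ is convex, the largest $\mu$ over all weights is the maximum cut of the graph divided by $W$, and this exceeds $1/2$. Thus for every connected graph and every $\omega\in[4/3,2)$, some nonoverlapping two-processor SOR multisplitting is eventually divergent.

For Jacobi-type splittings, the answer depends on the null space alone.

THEOREM 4.2. *Let $A$ be symmetric positive semidefinite and singular, and let $p\ge3$. Every list of $P$-regular splittings with diagonal $M_\alpha$ is eventually convergent for all weights if and only if $\mathcal N$ has a basis of vectors with pairwise disjoint supports.*

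*Proof.* Suppose that the columns of $Z$ form such a basis. The diagonal entries of each $M_\alpha$ are positive, and $Z^TM_\alpha Z$ is diagonal. By (2.1), on the support of a basis vector $z$, each limit matrix acts on the ratios $x_i/z_i$ as a stochastic matrix with positive entries. It therefore contracts their oscillation by a factor less than one. Components outside all the supports are mapped to zero. Apply Theorem 2.2(a) to the sum of these oscillations and of the moduli of the remaining components.

Now suppose that no such basis exists. The space $\mathcal N^\perp$ is spanned by its nonzero vectors of minimal support. If all these supports had at most two elements, $\mathcal N$ would be defined by equations $x_i=0$ and $x_i=ax_j$ with $a\ne0$. Each connected component of this system would contribute at most one basis vector, a contradiction. Hence some $y\in\mathcal N^\perp$ has a minimal support $C$ containing three distinct indices $i_1,i_2,i_3$.

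The rows of $Z$ indexed by $C$ are minimally dependent. Thus there is a set $B$, disjoint from $C$, such that the rows indexed by $B_\ell=B\cup(C\setminus\{i_\ell\})$ form a basis of $\mathbb R^r$ for each $\ell=1,2,3$. Let $M_\ell$ be diagonal, with entries $\beta$ on $B_\ell$ and $\beta\varepsilon$ elsewhere, where $\beta=\beta(\varepsilon)$ is large enough for $P$-regularity.

As $\varepsilon\to0$, (2.1) shows that $\Pi_\ell x$ tends to the vector of $\mathcal N$ that agrees with $x$ on $B_\ell$. On $C$ this vector differs from $x$ only at $i_\ell$, where the difference is $-y^Tx/y_{i_\ell}$. Let processor $\ell$ use $M_\ell$ and own $i_\ell$, for $\ell=1,2,3$, and let any other processor use $M_3$. As $\varepsilon\to0$, the limit matrix tends to a matrix $T^0$ with $y^TT^0=y^T-3y^T=-2y^T$. Its spectral radius therefore exceeds one for small $\varepsilon$, and Theorem 2.2(b) applies. □
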